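# Superexponential Denominators and Integrality Gap Periods in Uniform Line Restoration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fractional the optimal spare capacities of a line restoration problem on $n$ nodes can be. For integer requirements and arbitrary costs, the largest denominator that may be needed lies between $(n-3)!$ and $(18n)^n$, whereas $6^n$ suffices in multi-hour network synthesis. Our main result is that denominators $n^{\Omega(n)}$ persist on complete graphs with unit costs and unit requirements. They occur in the optimal value itself, for suitable instances with a bounded number of unprotected edges at each node. Consequently, the integrality gap of the uniform problem, which is an eventually periodic function of the requirement, has worst-case period $n^{\Theta(n)}$. Gendreau, Labbé and Wynants found the period $n-2$ when all edges are protected. We also solve the fractional uniform problem for all complete multipartite requirement graphs, a case that they left open.

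**Keywords:** Network synthesis, line restoration, fractionality, integrality gap.

## 1 Introduction

In a network synthesis problem, edge capacities are bought at minimum cost so that each of several flow requirements can be routed. In the *multi-hour* problem ($MHSC$), the requirements arise one at a time and may use the whole network. In the *line restoration* problem ($LR$), each requirement is created by the failure of an edge, and it must be routed between the ends of that edge without using it.

The fractional solutions of the multi-hour problem have received much attention. Gomory and Hu [4] show that a half-integral optimum exists on a complete graph with unit costs and integer requirements. Sridhar and Chandrasekaran [9] solve the integer version, and Hau *et al.* [5] extend half-integrality to a class of cut covering problems. With arbitrary costs, every vertex of the subtour polytope of the traveling salesman problem can be the unique optimum. Boyd and Pulleyblank [1] exhibit such vertices with unbounded denominators. Pritchard [8] obtains Fibonacci denominators, exponential in the number $n$ of nodes. This is the strongest lower bound that we know for either problem.

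For line restoration, Magnanti and Wang [7] study the integer polyhedron. Gendreau, Labbé and Wynants [3] examine the uniform problem, in which the graph is complete, the costs are equal to one, and all protected edges have the same requirement $r$. They solve its relaxation for several requirement graphs, always with denominators $O(n^2)$, and they leave open the complete multipartite graphs with unequal classes. When all edges are protected, they solve the integer problem by superposing solutions for requirements at most $n-2$. They deduce that the integrality gap has period $n-2$ in $r$.

We determine how far these results extend. The closed formulas do extend to all complete multipartite graphs. However, removing a subgraph of bounded degree from the complete requirement graph can raise the denominator of the optimal value, and the period of the gap, to $n^{\Omega(n)}$. This is best possible up to the constant in the exponent. No choice of costs or integer requirements produces such denominators in the multi-hour problem.

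Section 2 fixes the notation. Section 3 bounds the denominators for arbitrary costs. Section 4 treats the uniform problem, first with fractional and then with integral capacities. Open questions are given in Section 5.

## 2 Problem description

Let $G=(N,E)$ be a simple undirected graph with $n\ge3$ nodes. The edges of a set $\Gamma\subseteq E$ are *protected*, and each $\gamma\in\Gamma$ has a positive integer requirement $r^\gamma$. The other edges are *safe*. We write $\delta(S)$ for the edges with exactly one end in $S$, $E[S]$ for those with both ends in $S$, and $y(F)=\sum_{e\in F}y_e$. By the max-flow min-cut theorem, capacities $y\ge0$ are feasible for $LR$ if and only if

$$y(\delta(S))-y_\gamma\ \ge\ r^\gamma,\qquad S\subset N,\ \gamma\in\Gamma\cap\delta(S). \tag{1}$$

These inequalities define the $LR$ polyhedron. In the $MHSC$ polyhedron, $\gamma$ is a pair of nodes separated by $S$ and the term $y_\gamma$ is absent. In both cases, every vertex is the unique optimum for some positive costs. The *denominator* of a rational number or vector $y$ is the least positive integer $D$ such that $Dy$ is integral.

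Following [3], $ULR(r)$ denotes the integer problem with $G$ complete, unit costs and $r^\gamma=r$, and $FULR(r)$ denotes its relaxation. In these two problems the *requirement graph* $G^r=(N,\Gamma)$ is **assumed to be connected**. The optimal values are $z_I^*(r)$ and $z_F^*(r)=r\,z_F^*(1)$.

For a feasible solution $y$ of $FULR(1)$, the *surplus* of a node $v$ is $s_v=y(\delta(v))-1$. We have

$$0\le y_\gamma\le s_v\quad(\gamma\in\Gamma\cap\delta(v)),\qquad y(E)=\frac{n+s(N)}2 . \tag{2}$$

## 3 Problem fractionality

We begin with upper bounds. The proof adapts the classical uncrossing technique (see Cornuéjols *et al.* [2] and Jain [6]). The bound for $MHSC$ is a routine consequence of that technique and is included for comparison.

**Proposition 1** *Every vertex of the $LR$ polyhedron has denominator at most $(18n)^n$. Every vertex of the $MHSC$ polyhedron has denominator at most $6^n$.*

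**Proof**
Let $y$ be a vertex of the $LR$ polyhedron. When (1) is an equality, call $S$ *tight*, call $\gamma$ *critical*, and call $y(\delta(S))=r^\gamma+y_\gamma$ the *level* of both. A level is the maximum flow value between two nodes, so there are at most $n-1$ distinct levels [4].

Take as unknowns the non-integral levels and the positive capacities of non-critical edges. Replace each critical $y_\gamma$ by its level minus $r^\gamma$. For each tight set $S$, write the equation stating that $y(\delta(S))$ equals the level of $S$. This system has integer coefficients. Its solution is unique, since a second one would give another vector satisfying with equality all constraints active at $y$.

We keep only the tight sets avoiding a fixed node. Suppose that two of them, $S$ and $T$, cross, so that they divide $N$ into four nonempty corners. Let $\gamma$ and $\gamma'$ be critical edges for $S$ and $T$, the level of $S$ being at least that of $T$. We choose opposite corners $A$ and $B$ as follows.

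- If $\gamma\in\delta(T)$, they are the corners containing the ends of $\gamma$.
- Otherwise $\gamma$ joins the two corners on one side of $T$. Then $B$ is the corner containing the end of $\gamma'$ on the other side, and $A$ is opposite to $B$.

In both cases (1) gives $y(\delta(A))\ge y(\delta(S))$ and $y(\delta(B))\ge y(\delta(T))$. No edge occurs more often in $\delta(A),\delta(B)$ than in $\delta(S),\delta(T)$. Hence $A$ and $B$ are tight, with the levels of $S$ and $T$, and their two equations have the same sum as those of $S$ and $T$.

Let $\mathcal L$ be a maximal laminar family of tight sets, so $|\mathcal L|\le2n$. If $T\in\mathcal L$ crosses $S$, then each of $S\cap T$, $S\cup T$, $S\setminus T$, $T\setminus S$ crosses fewer members of $\mathcal L$ than $S$ does. By induction, the equations of $\mathcal L$ imply all the others.

From the equation of each member of $\mathcal L$, subtract the original equations of its maximal proper subsets in $\mathcal L$. For each end of an edge, the edge now contributes $+1$ to the row of the smallest member containing that end. It also contributes $-2$ to the row of the smallest member containing both ends. A contribution is absent if the member does not exist.

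There are at most $2n$ columns of non-critical edges, each of Euclidean norm at most $\sqrt6$. The $\ell_1$-norms of the $k\le n$ level columns add up to at most $4\binom n2+2|\mathcal L|\le3n^2$. Their product is therefore at most $(3n^2/k)^k\le(3n)^n$. Cramer's rule and Hadamard's inequality give the bound $6^n(3n)^n$.

For $MHSC$, the level of a tight set is an integer $r^\gamma$. No substitution is made and there is no level column. ∎

The next example nearly reaches this bound. It uses the same polyhedron as the complete case solved in [3], so only the costs differ.

**Proposition 2** *Let $n\ge4$, let $G$ be complete, and let every edge be protected with requirement one. The $LR$ polyhedron has a vertex whose denominator is a multiple of $(n-3)!$.*

**Proof**
Let $N=\{1,\dots,n\}$, $q=n-3$, and $t_i=\sum_{j=1}^i(q-j)!/q!$ for $0\le i\le q$. Since $qt_1=1$ and $(q-i)(t_{i+1}-t_i)=t_i-t_{i-1}$, induction gives

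$$(q+1-i)\,t_i+\sum_{j=1}^{i-2}t_j=1,\qquad 1\le i\le q. \tag{3}$$

For $i\le q$, set $y_{i,i+1}=0$ and $y_{ij}=t_i$ for all $j\ge i+2$. Give capacity one to the triangle on the last three nodes. By (3), $y(\delta(i))=1+t_i$ for $i\le q$.

A cut that splits the triangle contains two unit edges and satisfies (1). For any other cut, take $S\subseteq\{1,\dots,q\}$ and let $i=\max S$. The edges of $\delta(S)$ have capacity at most $t_i$. In passing from $\delta(i)$ to $\delta(S)$, each lost edge $\{j,i\}$ is compensated by the edge $\{j,n\}$. Hence $y(\delta(S))\ge1+t_i$, and $y$ is feasible.

Consider the face on which, for all $i\le q$, $y_{i,i+1}=0$ and (1) is an equality for $S=\{i\}$ and every $\gamma=\{i,j\}$ with $j\ge i+2$. It contains $y$, so it has a vertex. On this face the edges $\{i,j\}$, $j\ge i+2$, have a common capacity, which equals $t_i$ by (3) and induction. Finally, $t_q-t_{q-1}=1/q!$. ∎

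Table 1 collects these bounds and anticipates Theorem 1.

| Complete graph, integer requirements | $LR$ | $MHSC$ |
|---|---|---|
| Arbitrary costs | between $(n-3)!$ and $(18n)^n$ | between $2^{\Omega(n)}$ [8] and $6^n$ |
| Unit costs | $n^{\Theta(n)}$ | $2$ [4] |

Table 1: Largest denominator needed in an optimal solution on at most $n$ nodes. All lower bounds hold with uniform requirements.

## 4 Solutions of the $ULR(r)$ problem

Proposition 2 relies on the freedom to choose the costs. In the uniform problem, only the requirement graph can be chosen.

### 4.1 Fractional capacities

We first answer the question of [3] on multipartite graphs. The optimal value depends only on $n$ and on the smallest class.

**Proposition 3** *Let $G^r$ be complete multipartite with $k\ge2$ classes of sizes $n_1\le\dots\le n_k$, and let $\nu=n_1(n-n_1)$. Then*
$$z_F^*(1)=\frac{n\nu}{2(\nu-1)}.$$
*An optimal solution installs $\frac1{\nu-1}$ on each protected edge and $\frac1{\nu-1}\bigl(1+\frac{\nu-n+1}{n_i-1}\bigr)$ on each edge inside the $i$th class.*

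**Proof**
Measure capacities in units of $1/(\nu-1)$. A cut that splits a class has capacity at least $(n-1)+(\nu-n+1)=\nu$. Any other cut has at least $n_1$ nodes on each side, hence at least $\nu$ edges. Thus (1) holds. Every node is incident to exactly $\nu$ units, which gives the stated cost.

Conversely, let $y$ be feasible, let $N_1$ be the first class, and put $Y=y(\delta(N_1))$. Averaging (1) over the $\nu$ edges of this cut gives $Y\ge\nu/(\nu-1)$. By (2), $s_v$ is at least the average capacity of the edges of $\delta(N_1)$ at $v$. Therefore
$$s(N)\ge\frac Y{n-n_1}+\frac Y{n_1}=\frac{nY}\nu\ge\frac n{\nu-1},$$
and (2) gives the lower bound. ∎

For general requirement graphs the situation is very different.

**Theorem 1** *There are constants $c>0$ and $d$ with the following property. For every sufficiently large $n$, there is a connected requirement graph on at most $n$ nodes, with at most $d$ safe edges at each node, for which $z_F^*(1)$ has denominator at least $n^{cn}$.*

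We describe the instance and then prove three lemmas. Put $\tau=1/100$. The safe edges are assembled from two kinds of pieces.

- A *connector of slack* $\sigma$, where $\sigma\in[0,1]$ is a multiple of $\tau$, is a complete bipartite graph with sides $Q$ and $Z$ of sizes $10000+100\sigma$ and $9900+100\sigma$. Thus $|Z|-(1-\tau)|Q|=\sigma$.
- A *cell of type* $a\in\{3,4\}$ consists of a *pivot* $o$ and two sets $U=\{u_1,u_2,u_3\}$ and $W=\{w_1,\dots,w_a\}$. Its safe edges are $ou_j$ and $u_jw_j$ for $j\le3$, and all edges inside $W$. The three sets $\{u_j,w_j\}$ are its *pairs*.

Take connectors $C_0,\dots,C_{2\ell}$, with sides $Q_j,Z_j$ and slacks
$$\sigma_0=\tfrac12-3\tau,\qquad \sigma_{2\ell}=\tfrac12-5\tau,\qquad \sigma_j=\begin{cases}1-5\tau& j\text{ odd},\\ 1-9\tau& j\text{ even},\ 0<j<2\ell.\end{cases}$$
Take cells $R_1,\dots,R_{2\ell}$, of type 3 for odd indices and of type 4 for even indices. Cell $R_i$ lies between $C_{i-1}$ and $C_i$. Safe edges join $u_1,u_2,u_3$ to the whole $Z$ side of the one with odd index, and $w_1,w_2,w_3$ to the whole $Z$ side of the one with even index.

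Finally, add $M\ell$ *isolated* connectors of slack zero. All remaining edges are protected. The safe graph has bounded degree. It is disconnected, so $G^r$ is connected.

Let $P$ be the union of all the sets $Q$, $U$ and $W$, and let $m=|P|$. Let $I\subset P$ be the union of the $Q$ sides of the isolated connectors. Put $\varepsilon=1/M$. Then $|P\setminus I|=O(\ell)$ and $\ell/m\le\varepsilon$. The constants in $O(\cdot)$ depend on neither $M$ nor $\ell$, and $M$ is a sufficiently large constant.

The idea is as follows. The isolated connectors force the use of protected edges, and the cheapest way is to install a small capacity $t$ on all protected edges inside $P$. The pivot of $R_i$ can accept only a smaller capacity $x_i$ on its protected edges. Each cell transmits a change of capacity between its two connectors with a factor $2-\Theta(1/m)$ that depends on its type. Consecutive cells face opposite ways, so together they produce a factor $\lambda=1+\Theta(1/m)$. The power $\lambda^{\ell-1}$ stays close to one, which preserves feasibility, but its denominator is very large.

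The values $t$ and $x_i$ are defined by the system

$$(2m-19)x_{2\ell}=\tau+\tfrac{69}2t, \tag{4}$$
$$(m-4)x_{2j-1}+(m-5)x_{2j}=\tau-3t,\qquad 1\le j\le\ell, \tag{5}$$
$$(2m-16)x_{2j+1}+(2m-19)x_{2j}=2\tau+58t,\qquad 1\le j<\ell, \tag{6}$$
$$(m-1)x_0=(2m-16)x_1-\tfrac{47}2t, \tag{7}$$
$$(m-2)t+\sum_{i=0}^{2\ell}x_i=\tau. \tag{8}$$

**Lemma 1** *System (4)–(8) has a rational solution with*
$$mt=\tau+O(\varepsilon),\qquad mx_0=\tau+O(\varepsilon),\qquad mx_i=\tau/2+O(\varepsilon)\quad(i\ge1).$$
*The denominator of $t$ is at least $m^{\ell-O(1)}$.*

**Proof**
For $0\le t\le\tau/(m-2)$, equations (4)–(7) determine $x_{2\ell},\dots,x_0$ in turn. The errors $e_i=|mx_i-\tau/2|$ satisfy $e_{2\ell}=O(1/m)$ and
$$e_i\le(1+O(1/m))\,e_{i+1}+O(1/m),\qquad 1\le i<2\ell.$$
Hence $e_i=O(\varepsilon)$, and (7) gives the estimate for $x_0$. In particular, all $x_i$ are positive and their sum is $O(\varepsilon)$.

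The left side of (8) is a rational affine function of $t$. It is below $\tau$ at $t=0$ and above $\tau$ at $t=\tau/(m-2)$. This gives the solution and the estimate for $t$.

To bound the denominator, let $(X,Y)$ be the fixed point of (5) and (6):
$$(m-4)X+(m-5)Y=\tau-3t,\qquad (2m-16)X+(2m-19)Y=2\tau+58t.$$
It exists because the determinant is $-(m+4)$. Put
$$\kappa=x_{2\ell-1}-X,\qquad \lambda=\frac{(m-5)(2m-16)}{(m-4)(2m-19)}=1+\frac{m+4}{(m-4)(2m-19)}.$$
By (5) and (6),
$$x_{2j-1}=X+\kappa\lambda^{\ell-j},\qquad x_{2j}=Y-\frac{m-4}{m-5}\,\kappa\lambda^{\ell-j}.$$
The fixed point equations imply $8X+9Y=-64t<0$. As the $x_i$ are positive, $\kappa\ne0$.

Substituting in (7) and (8) and summing the geometric series, we obtain
$$\Bigl(\frac{2m-16}{m-1}-\frac{2m-16}{m+4}\Bigr)\kappa\lambda^{\ell-1}
=\tau-(m-2)t-\ell(X+Y)-\frac{(2m-16)X-\frac{47}2t}{m-1}-\frac{\kappa}{(m-5)(\lambda-1)}.$$
The coefficient of $\lambda^{\ell-1}$ is nonzero. Moreover, $X$, $Y$ and $\kappa$ are affine functions of $t$ whose coefficients have numerators and denominators at most $m^{O(1)}$. If $t$ has denominator $D$, then $\lambda^{\ell-1}$ is thus a quotient of two integers of absolute value at most $m^{O(1)}D$.

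On the other hand, $0<\lambda-1<1/m$, so the denominator of $\lambda$ exceeds $m$. Consequently $m^{\ell-1}\le m^{O(1)}D$. ∎

We now build a solution $y^*=y^0+\xi$. Its surpluses $s_v^*$ will be $t$ on $P$, $x_i$ at the pivot of $R_i$, $x_0/|Z_0|$ on $Z_0$, and zero elsewhere. All of them are at most $t$.

The vector $y^0$ equals $t$ on the edges inside $P$. It equals $s_v^*$ on the edges between a node $v\notin P$ and $P$, and zero on the other edges.

For a cell $R_i$ of type $a$, write $x=x_i$ and
$$\alpha=\tfrac12-3\tau+\tfrac32t+(m-1-a)x,$$
$$\beta=\tfrac12-a\tau+\bigl((a+1)(a+3)-\tfrac12\bigr)t-(2m-7-3a)x.$$
We set $\xi=-x$ on the edges between its pivot and $W$, so that $y^*$ vanishes there. On all other protected edges $\xi=0$. Table 2 gives $\xi$ on the safe edges. By Lemma 1, both $\xi_e$ and $y_e^*$ are within $O(\varepsilon)$ of the positive constant $\bar y_e$ in the last column. In particular $y^*\ge0$.

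| Safe edge ($j,k\le3$) | $\xi_e$ | $\bar y_e$ |
|---|---|---|
| inside a connector | $(1-\tau)/\lvert Z\rvert$ | $(1-\tau)/\lvert Z\rvert$ |
| from $u_j$ to $Z$ | $\alpha/(3\lvert Z\rvert)$ | $(\frac12-\frac52\tau)/(3\lvert Z\rvert)$ |
| from $w_j$ to $Z$ | $\beta/(3\lvert Z\rvert)$ | $(\frac12-(a+1)\tau)/(3\lvert Z\rvert)$ |
| $u_jw_j$ | $(1-t)/2$ | $1/2$ |
| $ou_j$ | $(1-(m-1-a)x)/3$ | $(1-\tau/2)/3$ |
| $w_jw_4$ | $(1-\tau+x)/3$ | $(1-\tau)/3$ |
| $w_jw_k$ | the common value giving $\xi(\delta(w_j))=1-\tau$ | $(1+\tau)/6$ if $a=3$; $\tau/2$ if $a=4$ |

Table 2: Additional capacities on the safe edges.

**Lemma 2** *The vector $y^*$ is feasible for $FULR(1)$ and has surpluses $s^*$. Furthermore, $y^*(\delta(S))=1+t$ whenever $S$ is a pair or a cell.*

**Proof**
*Equalities.* For $v\in P$, equation (8) gives $y^0(\delta(v))=\tau+t$, and the definition of $\xi$ gives $\xi(\delta(v))=1-\tau$.

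For $v\notin P$ we have $y^0(\delta(v))=ms_v^*$, so we need $\xi(\delta(v))=1-(m-1)s_v^*$. This is immediate for pivots and in isolated connectors. For $Z_j$, it means that the amounts $\alpha$ or $\beta$ of the adjacent cells add up to $\sigma_j$ if $j\ge1$, and to $\sigma_0-(m-1)x_0$ if $j=0$. These are exactly equations (4)–(7).

The edge inside a pair has capacity $(1+t)/2$, so the cut of the pair has capacity $1+t$. By (8), the cut of a cell has capacity
$$(a+3)\bigl(\tau-(a+1)t-x\bigr)+(m-a-3)x+\alpha+\beta=1+t.$$

*An approximate cut function.* Let $\bar y$ be zero on protected edges, and put
$$\varphi(S)=\bar y(\delta(S))+\tau|S\cap P|+\tfrac\tau2\,|\{\text{pivots in }S\}|.$$
We claim that a nonempty set $S$ with $\varphi(S)\le1$ is a single node, a pair or a cell.

Suppose first that $S$ meets a connector, in $i$ nodes of $Q$ and $j$ nodes of $Z$. This connector contributes
$$\tau i+(1-\tau)\,\frac{i(|Z|-j)+j(|Q|-i)}{|Z|}$$
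to $\varphi(S)$. Hence $i\le100$, so $|Q|-i\ge|Z|$, and therefore $j\le1$. Each of the $i+j$ nodes then contributes at least $0.99$, so $i+j=1$. This one node contributes at least $1-\sigma/|Z|>1-\tau/2$. Any further node of $S$ lies in a cell or in another connector, and would add at least $\tau/2$. Thus $S$ is a single node.

Suppose next that $S$ lies in one cell. Then $\varphi(S)=|S|-2\bar y(E[S])$, which equals one for single nodes, pairs and the whole cell. Let $\omega=\bar y_{w_1w_2}$. If $S$ consists of $k$ whole pairs and $j$ of the nodes $o,w_4$, then
$$\varphi(S)\ge k+j-\tfrac23kj-k(k-1)\omega.$$
For $k=0,1,2,3$, the right side equals respectively
$$j,\qquad 1+j/3,\qquad 2-j/3-2\omega,\qquad 3-j-6\omega.$$
In type 3 we have $j\le1$ and $\omega<1/5$. In type 4 we have $j\le2$ and $\omega<1/100$. So $\varphi(S)>1$ except for the three listed kinds of sets.

If $S$ splits some pairs, add the missing partners one at a time. No step increases $\varphi$, and a step that completes the cell decreases it strictly. Hence $\varphi(S)>1$ unless $S$ is a single node. Finally, $\varphi$ is additive over different cells. The claim follows.

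All values of $\varphi$ are multiples of one fixed rational number. Therefore $\varphi\ge1+\eta$ on all other nonempty sets, for an absolute constant $\eta>0$.

*Feasibility.* A protected edge at $v$ has capacity at most $s_v^*\le t$. So (1) holds for single nodes, pairs and cells. For the other cuts it suffices to prove $y^*(\delta(S))\ge1+t$. We choose the side $S$ with $|S\cap P|\le m/2$.

If $|S\cap P|\ge1000$, the edges inside $P$ already contribute at least $500mt=5+O(\varepsilon)$. Otherwise, each $v\in S$ is joined to $P\setminus S$ by $m-O(1)$ protected edges of capacity $s_v^*$. Adding the safe edges gives
$$y^*(\delta(S))\ge(1-O(\varepsilon))\,\varphi(S)\ge(1-O(\varepsilon))(1+\eta)\ge1+t.\qquad∎$$

**Lemma 3** *The vector $y^*$ is optimal for $FULR(1)$.*

**Proof**
We derive a lower bound on $s(N)$ from inequalities that are all equalities at $y^*$.

*Multipliers.* For $a\in\{3,4\}$, put
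$$\theta_a(p)=\frac{m-1-(a+5)p}{m-1-a}=1-\frac{5p+a(p-1)}{m-1-a}.$$
Define $p_0=1$ and, for $1\le j\le\ell$,
$$p_{2j-1}=2p_{2j-2}+\theta_3(p_{2j-2})=2p_{2j}+\theta_4(p_{2j}).$$
For $1\le p\le2$ we have $0<\theta_4(p)<\theta_3(p)<1$ and $\theta_3(p)-\theta_4(p)=O(1/m)$. The affine function $2p+\theta_4(p)$ has slope at least one. By induction, $0<p_{2j}-p_{2j-2}=O(1/m)$. Hence $1\le p_{2j}\le2$ and $2\le p_{2j-1}\le5$.

Give each node a price $h_v$. The price is $p_j$ on $Q_j$ and $-p_j$ on $Z_j$. For a cell of type $a$, let $p$ be the value $p_j$ of its connector with even index, and let $\theta=\theta_a(p)$. The price is $p$ on $W$, $2p+\theta$ on $U$, and $-\theta$ at the pivot.

Let $\mathcal F$ be the family of all cells and pairs. Give the cell above the multiplier $\pi_S=p$, and give each of its pairs the multiplier $\pi_S=(p+\theta)/2$. Put
$$\Pi=\sum_{S\in\mathcal F}\pi_S(|S\cap P|-1)^2=O(\ell).$$
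In the isolated connectors the price is $H$ on $Q$ and $-H$ on $Z$, where $H$ is determined by
$$2h(P)=m(m-1)-\Pi. \tag{9}$$
Since $h(P\setminus I)=O(\ell)$, we have $H\ge m/3$. All prices on $P$ are at least one. Put $\Lambda=h(P)-m+1$, which is of order $m^2$.

*A valid inequality.* Let $y$ be feasible, with surpluses $s$. For $S\in\mathcal F$, let $D_S$ be the set of edges between one fixed node of $S\cap P$ and $I$. Averaging (1) over $\gamma\in D_S$ gives
$$2y(E[S])+y(D_S)/|I|\le|S|-1+s(S).$$
Multiply these inequalities by $\pi_S$ and combine them with the identity $\sum_vh_v(1+s_v)=\sum_{vv'\in E}(h_v+h_{v'})y_{vv'}$. We obtain
$$K\le\sum_{e\in E}g_ey_e+\sum_{v\in N}b_vs_v, \tag{10}$$
where $K=h(N)-\sum_S\pi_S(|S|-1)$ and, for $e=vv'$,
$$g_e=h_v+h_{v'}-2\sum_{S\supseteq e}\pi_S-\frac1{|I|}\sum_{S:\,e\in D_S}\pi_S,\qquad b_v=-h_v+\sum_{S\ni v}\pi_S.$$
By Lemma 2, (10) is an equality at $y^*$. The choice of prices gives the following signs:

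- $g_e=0$ on every safe edge;
- $g_e\ge0$ inside $P$, between $Z_0$ and $P$, and between a pivot and the nodes of $P$ outside its cell;
- $g_e<0$ between a pivot and its set $W$, and on edges with no end in $P$.

In particular, $y_e^*=0$ whenever $g_e<0$. We drop the terms with $g_e<0$ from (10).

Every edge with $g_e>0$ is protected. We divide its weight $g_e$ between its two ends, and use $y_e\le s_v$ on the share given to $v$. An edge with an end outside $P$ gives all its weight to that end. However the edges inside $P$ are divided, equality is preserved at $y^*$.

This yields $K\le\sum_vL_vs_v$, where the *load* $L_v$ is $b_v$ plus the shares received by $v$. It remains to achieve $L_v\le\Lambda$ everywhere, with equality whenever $s_v^*>0$.

*Loads outside $P$.* A node of a $Z$ side has price $-\rho$, with $1\le\rho\le H$. Its load is
$$\rho+\sum_{v\in P}\max\{h_v-\rho,0\}.$$
This function of $\rho$ is nonincreasing on $[1,H]$. It equals $\Lambda$ at $\rho=1$, which is the case of $Z_0$.

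The pivot of a cell $R$ has load
$$\theta+p+\sum_{v\in P\setminus R}(h_v-\theta)=h(P)-(a+5)p-(m-1-a)\theta=\Lambda.$$

*Loads on $P$.* By (9), the total load on $P$ is
$$g(E[P])+b(P)=(m-2)h(P)-\Pi=m\Lambda.$$
Divide equally the edges inside $I$ and those inside $P\setminus I$. A node $v\in P\setminus I$ then has a partial load of absolute value $O(\ell)$, which is less than $\Lambda$. Its edges to $I$ have equal weights, whose sum is at least
$$|I|H=\Lambda+m-O(\ell).$$
Since $\ell\le\varepsilon m$, node $v$ can take the same fraction of each of these edges so that $L_v=\Lambda$. The nodes of $I$ receive the rest. Their loads are equal to each other, hence equal to $\Lambda$.

Therefore $K\le\Lambda\,s(N)$ for every feasible solution, with equality at $y^*$. By (2), $y^*$ is optimal. ∎

**Proof of Theorem 1**
By Lemmas 2 and 3 and equation (8), the instance has optimal value
$$z_F^*(1)=\frac{|N|+\tau}2+t.$$
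By Lemma 1, its denominator is at least $m^{\ell-O(1)}/200$. Once $M$ is fixed, $|N|\le C\ell$ for a constant $C$, and $m\ge\ell$. Taking $\ell=\lfloor n/C\rfloor$ proves the theorem. ∎

### 4.2 Integral capacities

Let $\Delta(r)=z_I^*(r)-z_F^*(r)$ be the integrality gap. A positive integer $p$ is an *eventual period* if $\Delta(r+p)=\Delta(r)$ for all sufficiently large $r$. The next theorem shows that the least eventual period is $n^{\Theta(n)}$ in the worst case.

**Theorem 2** *For every connected requirement graph on $n\ge3$ nodes, $\Delta$ has an eventual period at most $(18n)^n$. For the graphs of Theorem 1, every eventual period is at least $n^{cn}$, and $\Delta(r)>0$ for $1\le r<n^{cn}$.*

**Proof**
Let $y$ be an optimal vertex of $FULR(1)$. By Proposition 1, its denominator $D$ is at most $(18n)^n$. The vector $Dy$ is optimal for $ULR(D)$. Adding it to an optimal solution of $ULR(r)$ shows that $\Delta(r+D)\le\Delta(r)$. The values of $\Delta$ are nonnegative multiples of $1/D$. Hence $\Delta$ is eventually constant on each residue class modulo $D$.

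If $p$ is an eventual period, then $p\,z_F^*(1)=z_I^*(r+p)-z_I^*(r)$ for large $r$, and this is an integer. Likewise, $\Delta(r)=0$ implies that $r\,z_F^*(1)$ is an integer. Theorem 1 gives both lower bounds. ∎

This also limits the superposition method of [3].

**Corollary 1** *For each graph of Theorem 1, there are infinitely many $r$ such that no optimal solution of $ULR(r)$ is a sum of feasible solutions of $ULR(r_1),\dots,ULR(r_k)$ with $r_1+\dots+r_k=r$ and $1\le r_i<n^{cn}$.*

**Proof**
Take for $r$ any multiple of the integer $D$ above, so that $\Delta(r)=0$. The cost of such a sum exceeds $z_F^*(r)$ by at least $\sum_i\Delta(r_i)>0$. ∎

## 5 Conclusion

The closed formulas known for fractional uniform line restoration extend to all complete multipartite requirement graphs. Small denominators and short periods do not extend to all nearly complete ones: both quantities are $n^{\Theta(n)}$ in the worst case. The denominators exceed what any multi-hour instance with integer requirements can produce.

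With arbitrary costs, the largest denominator is $n^{(1+o(1))n}$. With uniform costs, our constant $c$ is very small and our degree bound $d$ is about $10^4$. We have not optimized either, and their best values remain open. We also give no bound on the requirement from which the gap becomes periodic.

## References

[1] Boyd, S.C., W.R. Pulleyblank. 1991. Optimizing over the Subtour Polytope of the Travelling Salesman Problem. *Math. Programming 49*, 163-187.

[2] Cornuéjols, G., J. Fonlupt, D. Naddef. 1985. The Traveling Salesman Problem on a Graph and Some Related Integer Polyhedra. *Math. Programming 33*, 1-27.

[3] Gendreau, M., M. Labbé, C. Wynants. 2000. Network Synthesis with Non-Simultaneous Single Commodity Flow Requirements. Publication CRT-2000-21, *Centre de recherche sur les transports, Montréal.*

[4] Gomory, R.E., T.C. Hu. 1961. Multi-Terminal Network Flows. *J. SIAM 9*, 551-570.

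[5] Hau, T.N., H. Hirai, N. Tsuchimura. 2012. On Half-Integrality of Network Synthesis Problem. Report METR 2012-15, *University of Tokyo.*

[6] Jain, K. 2001. A Factor 2 Approximation Algorithm for the Generalized Steiner Network Problem. *Combinatorica 21*, 39-60.

[7] Magnanti, T.L., Y. Wang. 1997. Polyhedral Properties of the Network Restoration Problem - with the Convex Hull of a Special Case. Working paper OR 323-97, *Operations Research Center, MIT.*

[8] Pritchard, D. 2010. $k$-Edge-Connectivity: Approximation and LP Relaxation. *arXiv:1004.1917.*

[9] Sridhar, S., R. Chandrasekaran. 1992. Integer Solution to Synthesis of Communication Networks. *Math. Oper. Res. 17*, 581-585.
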